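# Maximizing the delay margin is NP-hard with sensitivity bounds or with two delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the delay margin problem, for which Qi, Zhu and Chen, and later Ringh, Karlsson and Lindquist, obtained lower bounds by analytic interpolation. We show that two basic forms of it are NP-hard, although the order and structure of the linear time invariant controller are unrestricted. First, for every fixed nonzero proper real-rational scalar plant, it is NP-hard to decide whether a given delay margin is compatible with given piecewise constant bounds on the sensitivity and complementary sensitivity functions. Second, without such bounds, it is NP-hard to compute the maximum delay margin of a 2×2 plant with two independent input delays. If the number of inputs may grow, even approximation within some fixed factor larger than one is NP-hard.

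## I. Introduction

The delay in a feedback loop is seldom known exactly, so a controller must work for a whole range of delays. For a scalar plant, the largest gain and phase margins attainable by linear time invariant (LTI) control follow from a conformal map and a Pick matrix [11]. A natural aim has been to treat the delay margin in the same way.

Upper bounds on the maximum delay margin were found by Middleton and Miller [13] and refined in [10]. Qi, Zhu and Chen [14] derived lower bounds by analytic interpolation, also for multivariable plants with one delay in each channel. Ringh, Karlsson and Lindquist [15] improved the scalar bounds by a shift, and noted that design weights can be included. They later let the shift depend on frequency [16], and asked for necessary and sufficient solvability conditions for the resulting interpolation problems [17]. These methods replace a nonconvex constraint by a convex one, and it is natural to ask whether the resulting conservatism can be removed efficiently.

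We show that in two cases it cannot, unless P = NP. The first is classical single-loop design, where a delay margin is required together with bounds on both sensitivity functions. The second is the pure delay margin problem with independent input delays. In both cases a phase lag of more than half a turn forces the controller to make discrete choices, and analyticity ties these choices together.

Robustness analysis is known to be NP-hard when the number of uncertain parameters [5] or delays [18] grows, and synthesis is known to be NP-hard for static controllers [1], [4], [12]. These results do not apply here, since the controller is free and one or two delays suffice.

The paper is organized as follows. Section II defines the problems and states the results. Section III gives a necessary and a sufficient condition for a loop to tolerate a range of delays. Section IV treats a single loop with sensitivity bounds, and Section V treats several delays. Section VI draws a consequence for iterative design, and Section VII lists some remaining questions. Three lemmas are proved in the appendix.

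## II. The delay margin problem

Let $\mathbb C_+$ be the open right half plane and $\mathcal H_\infty$ the bounded analytic functions on it. Let $P$ be a proper real-rational $m\times m$ plant with $\det P\not\equiv0$. A controller $K$ is a matrix over the quotient field of $\mathcal H_\infty$. Put $S=(I+KP)^{-1}$ and $T=I-S$. Then $K$ stabilizes $P$ if and only if
$$
T,\quad TP^{-1},\quad P(I-T),\quad PTP^{-1}\quad\text{have entries in }\mathcal H_\infty. \tag{1}
$$
We call such a $T$ *admissible*.

For $\tau=(\tau_1,\dots,\tau_m)$ let $\Delta_\tau=\operatorname{diag}(e^{-\tau_ks})$. We say that $K$ *tolerates* $\bar\tau$ if it stabilizes $P\Delta_\tau$ for all $\tau\in[0,\bar\tau]^m$. The *maximum delay margin* $\tau_{\max}(P)$ is the supremum of the $\bar\tau$ tolerated by some controller.

### A. Stability in terms of $T$

Define
$$
\chi(s,\tau)=\det\big(I+T(s)(\Delta_\tau(s)-I)\big).
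$$
If $K$ tolerates $\bar\tau$, then $\chi$ has no zeros in $\mathbb C_+\times[0,\bar\tau]^m$. Indeed, the matrix in the determinant has the analytic inverse $S_\tau+(I-S_\tau)\Delta_\tau^{-1}$, where $S_\tau=(I+KP\Delta_\tau)^{-1}$.

Conversely, suppose that $T$ is admissible, real-rational and strictly proper, and that $\chi$ is bounded away from zero on this set. Then $K=(I-T)^{-1}TP^{-1}$ is proper and tolerates $\bar\tau$. To see this, take coprime factorizations $P=\tilde D^{-1}\tilde N$ and $K=YX^{-1}$ with $\tilde DX+\tilde NY=I$. Then $T=Y\tilde N$, so $\det(\tilde DX+\tilde N\Delta_\tau Y)=\chi$ is invertible in $\mathcal H_\infty$.

Let $\mathcal A_0$ consist of the $f\in\mathcal H_\infty$ that are continuous on $\bar{\mathbb C}_+$, vanish at infinity and satisfy $f(\bar s)=\overline{f(s)}$. Stable real-rational functions with any prescribed minimum relative degree are dense in $\mathcal A_0$. Finitely many linear interpolation conditions in $\mathbb C_+$ can be preserved in the approximation.

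### B. Main results

For $m=1$, a *band specification* is a requirement
$$
|S(i\omega)|^2\le\beta_S,\qquad |T(i\omega)|^2\le\beta_T\qquad\text{for a.e. }\omega\in[\omega_-,\omega_+], \tag{2}
$$
where the four parameters are positive rationals. Such requirements are convex in $T$. All rational data below are written in binary.

**Theorem 1.** *Fix any nonzero proper real-rational scalar plant. Given a rational $\bar\tau>0$ and a finite list of band specifications, it is NP-hard to decide whether some controller tolerates $\bar\tau$ and meets the specifications.*

**Theorem 2.** *Consider strictly proper $m\times m$ plants with rational coefficients and $m$ independent input delays.*

*(a) For $m=2$, given $P$ and a rational $\bar\tau$, it is NP-hard to decide whether $\tau_{\max}(P)>\bar\tau$.*

*(b) There is an absolute constant $\varepsilon_0>0$ such that, when $m$ is part of the data, it is NP-hard to approximate $\tau_{\max}(P)$ within a factor $1+\varepsilon_0$.*

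In the proofs, the controllers we construct are proper and real-rational. The obstructions apply to all controllers, including irrational ones and those with complex coefficients. Hence both theorems hold for every controller class between these two.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are absolute, except in Section IV-C, where they may depend on the fixed plant. The rational constant $c_0>0$ is chosen last and sufficiently small.

## III. The delay constraint as a strip condition

For a scalar function $t$, put
$$
F_\tau=1+t\,(e^{-\tau s}-1),\qquad V=e^{\bar\tau s/2}F_{\bar\tau}.
$$
A direct calculation gives
$$
e^{\tau s/2}F_\tau\,\sinh\frac{\bar\tau s}{2}=\sinh\frac{(\bar\tau-\tau)s}{2}+V\sinh\frac{\tau s}{2}. \tag{3}
$$
At a frequency with $0<\bar\tau\omega<2\pi$, the delay constraint therefore says that $V(i\omega)\notin(-\infty,0]$. This is the cut of [16] in new coordinates. As in the gain margin problem [11], we open the cut by a logarithm or a square root.

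**Lemma 3.** *Let $t$ be analytic in $\mathbb C_+$, with $F_\tau\neq0$ there for all $\tau\in[0,\bar\tau]$. Let $G=\bar\tau s/2+\log F_{\bar\tau}$, where the logarithm is continued in $\tau$ from $\log F_0=0$. If $s=\sigma+i\omega$ satisfies $\omega\ge1/2$ and $0<32\sigma<2\pi-\bar\tau\omega$, then*
$$
|\Im G(s)|<\pi+\frac{8\pi\sigma}{2\pi-\bar\tau\omega}.
$$

Note that $G$ is analytic and $e^G=V$. The next lemma goes in the other direction.

**Lemma 4.** *Let $q\in\mathcal A_0$, $E=e^{-\bar\tau s/2}$ and $\psi=-(1-E)q/2$. Suppose that $\|\psi\|_\infty<1$, and that $|q(i\omega)|\le1/5$ whenever $\bar\tau|\omega|\ge2\pi$. Then*
$$
t=\frac{q\,\big(1-(1-E)\psi/2\big)}{(1-\psi)^2} \tag{4}
$$
*belongs to $\mathcal A_0$, and $F_\tau(s)$ is bounded away from zero on $\bar{\mathbb C}_+\times[0,\bar\tau]$. We have $t=0$ where $q=0$, and $t=1$ where $q=1/E$. Moreover,*
$$
V=U^2,\qquad U=\frac{e^{\bar\tau s/4}+e^{-\bar\tau s/4}\psi}{1-\psi}. \tag{5}
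$$
*On the imaginary axis, $|F_\tau|\ge1/4$ where $|q|\le1/5$, and for $0<\bar\tau|\omega|<2\pi$,*
$$
|F_\tau|\ge\min\big(|U|,|U|^{-1}\big)\,\Re U,\qquad \Re U=\cos\Big(\frac{\bar\tau\omega}{4}\Big)\frac{1-|\psi|^2}{|1-\psi|^2}. \tag{6}
$$

## IV. A single loop with sensitivity bounds

We prove Theorem 1 by a reduction from the NP-complete problem PARTITION [8]. Given positive integers $b_1,\dots,b_n$ with sum $B$, it asks for a set $J$ with $\sum_{j\in J}b_j=B/2$.

The specifications will confine $T(i\omega)$ to a thin lens around $1/2$, which the cut divides into two halves. On each band the controller must stay in one half, and these choices will determine $J$.

### A. The instance

Put $h=c_0/B^2$ and $\gamma=h^{12}$. We describe the instance for the rescaled plant $P(s/\gamma^{13})$. The instance for $P$ is obtained by dividing all frequencies by $\gamma^{13}$ and multiplying $\bar\tau$ by $\gamma^{13}$.

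Choose a rational $\bar\tau$ with $|\bar\tau-\pi-2\gamma|\le\gamma^3$. Introduce a coordinate $x$ by
$$
s=i(1-\gamma^8x),
$$
so that $\mathbb C_+$ corresponds to $\Im x>0$. Let
$$
x_j=h^2\Big(\frac{2(b_1+\dots+b_j)}{B}-1\Big),\qquad j=0,\dots,n.
$$
Removing the *gaps* $|x-x_j|<h^3$ from $[-7/5,7/5]$ leaves $n+2$ intervals, which we call the *main bands*. We require
$$
|2S|^2\le1+\gamma^2\kappa_S,\qquad |2T|^2\le1+\gamma^2\kappa_T
$$
on the main bands and on four *test bands* inside them, with the following values.

| Band | $\kappa_S$ | $\kappa_T$ |
|---|---|---|
| main bands | $1-h^6$ | $1-h^6$ |
| $\lvert x-1\rvert\le h^4$ | $-h^8$ | $h^6$ |
| $\lvert x+1\rvert\le h^4$ | $h^6$ | $-h^8$ |
| $\lvert x\pm4/3\rvert\le h^4$ | $(7/9+h^3)^2$ | $(7/9+h^3)^2$ |

These are specifications of the form (2), and they can be written down in polynomial time.

Write $S-T=\gamma(X+iY)$ with $X$ and $Y$ real. The specifications become
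$$
X^2+Y^2+2X/\gamma\le\kappa_S,\qquad X^2+Y^2-2X/\gamma\le\kappa_T. \tag{7}
$$
With $t=T$ we have $V=\cosh(\bar\tau s/2)+(S-T)\sinh(\bar\tau s/2)$. Put $v=-V/\gamma$. On the bands, $\bar\tau\omega/2=\pi/2+\gamma+O(\gamma^3)$. Hence, whenever $v$ or $X+iY$ is $O(1)$ there,
$$
\Re v=1+Y+O(\gamma^2),\qquad \Im v=-X\big(1+O(\gamma^2)\big). \tag{8}
$$

### B. A controller yields a partition

Suppose that a controller tolerates $\bar\tau$ and satisfies (7). Regard $G$ and $v$ as functions of $x$ on the half disc $\mathcal D=\{|x|<h^{-3},\ \Im x>0\}$. By Lemma 3, $|\Im G|\le2\pi$ on $\mathcal D$, and
$$
\xi=(\pi+\Im G)/(2\pi)
$$
has boundary values in $[0,1]$ a.e. on the diameter.

On a main band, (7) gives $Y^2\le1-h^6$ and $|X|\le\gamma/2$. By (8), the boundary values of $v$ lie in the rectangle
$$
h^6/3\le\Re v\le2,\qquad|\Im v|\le\gamma,
$$
on which $\operatorname{Arg}v=O(h^6)$. Since $v$ is bounded and the rectangle is convex, the Poisson representation shows that $\Re v>0$ near every interior point of the band. Therefore $G-\operatorname{Log}(\gamma v)$ is a constant odd multiple of $i\pi$ along the band. As $0\le\xi\le1$, this constant is $\pm i\pi$.

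Each main band is thus either *low*, with $\xi=O(h^6)$ and $\Im v\ge0$, or *high*, with $\xi=1-O(h^6)$ and $\Im v\le0$. The test bands force $X<0$ near $x=1$ and $X>0$ near $x=-1$. By (8), the rightmost main band is low and the leftmost is high.

Let $J$ be the set of $j$ for which the band in $(x_{j-1},x_j)$ is high, and put
$$
f_J(x)=(x-x_0)\prod_{j\in J}\frac{x-x_j}{x-x_{j-1}}.
$$
This function maps the upper half plane into itself. Its boundary argument is $\pi\xi_J$, where $\xi_J$ is the indicator function of $(-\infty,x_0)\cup\bigcup_{j\in J}(x_{j-1},x_j)$. For $|x|\ge1/2$,
$$
\log\frac{f_J(x)}{x}=\int_{-h^2}^{h^2}\frac{\xi_J(y)-1_{y<0}}{y-x}\,dy=-\frac Mx+O\Big(\frac{h^4}{|x|^2}\Big), \tag{9}
$$
where
$$
M=\frac{h^2}{B}\Big(2\sum_{j\in J}b_j-B\Big).
$$

We show that $M=0$, using a local form of the exponential representation in [2]. Consider
$$
\frac{G(x)+i\pi}{2}-\log f_J(x)-\int_{-h^{-3}}^{h^{-3}}\frac{\xi(y)-\xi_J(y)}{y-x}\,dy. \tag{10}
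$$
Its imaginary part is $O(1)$ on $\mathcal D$ and vanishes a.e. on the diameter. By reflection, (10) extends to the full disc with the same bound on its imaginary part. Hence it equals a constant plus $O(h^3)$ for $|x|\le2$.

For real $x$ with $1/2\le|x|\le1.35$, we split the integral in (10) into three parts.

- The gaps contribute $O(nh^3)$.
- The main bands contribute a function of $L^2$ norm $O(h^6)$, since the Hilbert transform is bounded on $L^2$. Its mean over a test band is $O(h^4)$.
- The range $|y|>7/5$ contributes a function that is convex on $[-1.35,1.35]$, because $\xi-\xi_J$ has the sign of $y$ in this range. Its derivative is $O(1)$.

Now take real parts in (10), use (9), and average over the test band centered at $a\in\{\pm1,\pm4/3\}$. We obtain
$$
\text{mean of }\tfrac12\log|v|=\log|a|-M/a+g(a)+O(nh^3),
$$
where $g$ is a convex function that does not depend on $a$.

By (7) and (8), $|v|=1+O(h^3)$ on the test bands at $\pm1$, and $|v|\le16/9+O(h^3)$ on those at $\pm4/3$. Consequently
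$$
g(\pm1)=\pm M+O(nh^3),\qquad g(\pm4/3)\le\pm\tfrac34M+O(nh^3).
$$
Convexity and the first pair of relations give $g(\pm4/3)\ge\pm\frac43M-O(nh^3)$. Hence $M=O(nh^3)$, and
$$
\Big|2\sum_{j\in J}b_j-B\Big|=O(nBh)=O(c_0)<1.
$$
The left side is an integer, so $J$ solves PARTITION.

### C. A partition yields a controller

Suppose that $J$ solves PARTITION, and write $f=f_J$. Then $M=0$ in (9). Both $f$ and $-1/f$ map the upper half plane into itself, so
$$
f=x-\sum_j\frac{r_j}{x-x_j},\qquad \frac1f=\sum_j\frac{r_j'}{x-x_j}
$$
with nonnegative coefficients. By (9), $\sum r_j=O(h^4)$ and $\sum r_j'=1$. On the main bands we thus have $f=x+O(h)$ and $|f|\ge h^3$. Therefore
$$
h^6\le f^2\le1.97\ \text{ on the main bands},\qquad f=x+O(h^4)\ \text{ on the test bands}. \tag{11}
$$

Put $\phi=\bar\tau/4$ and
$$
U_0=-i\sqrt\gamma\,(f+i\gamma h^7),\qquad \psi_0=\frac{U_0-e^{i\phi}}{U_0+e^{-i\phi}}.
$$
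Since $\Re U_0>0$ on $\mathbb C_+$, the rational function $\psi_0$ is bounded by one there. Define
$$
q_0(s)=-\frac{2(1-\gamma^3)}{1-e^{-2i\phi}}\cdot\frac{\gamma^5}{\gamma^5+s-i}\,\psi_0(s),\qquad q(s)=q_0(s)+\overline{q_0(\bar s)}.
$$
For $s=i\omega$ with $|\omega-1|\le\gamma^4$, the function $\psi$ of Lemma 4 satisfies
$$
\psi=(1-\gamma^3)\frac{\gamma^5}{\gamma^5+s-i}\,\psi_0+O(\gamma^4).
$$
At all other $\omega\ge0$ we have $q=O(\gamma)$. Hence $\|\psi\|_\infty\le1-\gamma^3/2$, and Lemma 4 applies. By (4), (6) and the minimum principle, the resulting $t$ satisfies
$$
\|t\|_\infty=O(\gamma^{-6}),\qquad |F_\tau|\ge c\gamma^6\ \text{ on }\bar{\mathbb C}_+\times[0,\bar\tau]. \tag{12}
$$

Next we check (7) with $t$ in place of $T$. On the main bands $\psi=\psi_0+O(\gamma^3)$, and $|1-\psi_0|\ge c$ because $U_0=O(\sqrt\gamma)$. By (5), $U=U_0+O(\gamma^3)$, so
$$
v=(f+i\gamma h^7)^2+O(\gamma^2).
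$$
Then (8) gives
$$
X^2+Y^2\pm2X/\gamma=(f^2-1)^2\mp4h^7f+O(\gamma).
$$
By (11), the term $(f^2-1)^2$ is at most $1-\frac32h^6$ on the main bands. It is $O(h^8)$ on the test bands at $\pm1$, and $(7/9)^2+O(h^4)$ on those at $\pm4/3$. Thus every inequality (7) holds with slack at least $h^7$.

It remains to satisfy (1). Let $T_0$ be the complementary sensitivity function of a fixed strictly proper real-rational controller that stabilizes $P$. Let $Q$ be the monic polynomial whose roots are the poles and zeros of $P$ in $\bar{\mathbb C}_+$, with multiplicity, divided by the power of $s+1$ of the same degree. Choose a stable real-rational $\hat t$, of larger relative degree than $P$, with $\|\hat t-t\|_\infty\le\gamma^7$. Then
$$
T(s)=T_0(s/\gamma^{13})+Q(s/\gamma^{13})\,\hat t(s)
$$
is strictly proper and admissible for the rescaled plant.

The functions $sT_0(s)$ and $s(Q(s)-1)$ are bounded on $\bar{\mathbb C}_+$, so (12) gives $s(T-\hat t)=O(\gamma^7)$. Also $|e^{-\tau s}-1|\le\bar\tau|s|$ there. Replacing $t$ by $T$ therefore changes $F_\tau$ by $O(\gamma^7)$, and it changes the left sides of (7) by $O(\gamma^5)$. By (12) and Section II-A, the corresponding controller tolerates $\bar\tau$ and meets the specifications. This proves Theorem 1. ∎

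## V. Several loops with independent delays

We now construct plants whose maximum delay margin is governed by a load balancing problem. Each unstable mode can be handled by either of two inputs, but it cannot be shared between them.

### A. A family of plants

Let $\mathcal M_1,\dots,\mathcal M_n$ be matchings on $\{1,\dots,m\}$, that is, sets of pairwise disjoint edges. Each edge of $\mathcal M_j$ has rational weight $w_j>0$, where $\sum_jw_j=1$.

An *assignment* $\alpha$ gives each edge of each matching to one of its endpoints. Let $J_k$ be the set of $j$ such that $k$ receives an edge of $\mathcal M_j$, and put
$$
\lambda(\alpha)=\max_k\sum_{j\in J_k}w_j,\qquad\Lambda=\min_\alpha\lambda(\alpha).
$$
We assume that $\Lambda\ge1/4$. Finding $\Lambda$ is the graph balancing problem of [7].

Choose a positive rational $h\le\min(c_0,n^{-2},w_1,\dots,w_n)$, and introduce a coordinate $\zeta\in\mathbb C_+$ by $s=i+h^{24}/\zeta$. Let $z$ and $p_1,\dots,p_n$ be the points with coordinates
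$$
\zeta_0=1,\qquad \zeta_j=h^4w_j+ijh,\quad j=1,\dots,n. \tag{13}
$$
They all lie within $h^{23}$ of $i$. Define
$$
D_0=\frac{(s-z)(s-\bar z)}{(s+1)^3},\qquad D_j=\frac{(s-p_j)(s-\bar p_j)}{(s+1)^2},\qquad R_j=\prod_{l\ne0,j}D_l^2.
$$
For an edge $e=\{k,l\}$ with $k<l$, let $u_e=\mathbf e_k+\mathbf e_l$ and $v_e=\mathbf e_k-\mathbf e_l$, where $\mathbf e_k$ are the unit vectors. The matrices $N_j=\sum_{e\in\mathcal M_j}v_eu_e^\top$ satisfy $N_j^2=0$. Our plant is
$$
P=D_0\prod_{j=1}^n\Big(I+\frac{R_j}{D_j}N_j\Big). \tag{14}
$$

**Theorem 5.** *Under these assumptions, the plant (14) satisfies*
$$
\tau_{\max}(P)=2\pi-8h^2\sqrt\Lambda+O(h^3).
$$

We first express (1) as interpolation conditions. Let $r=R_j/D_j$, and let $\rho_j\ne0$ be its residue at $p_j$. Near $p_j$, the other matrix factors in (14) equal $I+O((s-p_j)^2)$. They do not affect the value or derivative of $T$ under conjugation, so the local conditions are those for the plant $I+rN_j$, whose inverse is $I-rN_j$.

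The last three functions in (1) are therefore analytic at $p_j$ if and only if
$$
TN_j=0,\qquad N_jT=N_j,\qquad \rho_jN_jT'N_j=N_j
$$
at that point. Together with the condition at $z$, this reads
$$
T(z)=0,\quad T(p_j)v_e=0,\quad u_e^\top T(p_j)=u_e^\top,\quad u_e^\top T'(p_j)v_{e'}=\frac{\delta_{ee'}}{\rho_j} \tag{15}
$$
for all $j$ and all $e,e'\in\mathcal M_j$. Thus (15) is necessary for admissibility. It is sufficient when $T$ is stable, real-rational and strictly proper.

### B. The upper bound

Let $\bar\tau=2\pi-\eta$ with $h^2\le\eta\le9h^2$, and suppose that $K$ tolerates $\bar\tau$. We show that $K$ determines an assignment $\alpha$ with
$$
\eta\ge8h^2\sqrt{\lambda(\alpha)}\,\big(1-O(h)\big). \tag{16}
$$

Fix a channel $k$ and all delays other than $\tau_k$. Then $\chi=a(s)+b(s)e^{-\tau_ks}$, and Lemma 3 applies to $t=b/(a+b)$. Call the resulting function $G_k$. On the half plane $\Re\zeta>h^{12}$ we have $|s-i|<h^{12}$, and hence $|\Im G_k|<\pi+h^9$. The harmonic function
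$$
g_k=\frac{\pi+h^9-\Im G_k}{2\pi+2h^9}
$$
thus takes values in $(0,1)$ on this half plane.

Since $T(z)=0$, we have $G_k(z)=\bar\tau z/2$, which gives
$$
g_k(\zeta_0)=\frac{\eta}{4\pi}+O(h^9). \tag{17}
$$
Apply Harnack's inequality to $g_k$ and $1-g_k$, using $\Re\zeta_j\ge h^5$. This yields
$$
ch^7\le g_k(\zeta_j)\le1-ch^7. \tag{18}
$$

*The assignment.* Let $e=\{k,l\}\in\mathcal M_j$, and write $p=p_j$. The determinant $\chi(p,\tau)$ is affine in each of $e^{-\tau_kp}$ and $e^{-\tau_lp}$. Their product has coefficient zero, since columns $k$ and $l$ of $T(p)$ agree by (15). The constant term is also zero, since $u_e^\top(I+T(p)(\Delta-I))=u_e^\top\Delta$ for every diagonal $\Delta$. Hence
$$
\chi(p,\tau)=c_ke^{-\tau_kp}+c_le^{-\tau_lp},
$$
where $c_k$ and $c_l$ depend continuously on the remaining delays and are not both zero.

Suppose that $|c_k|\ge|c_l|$, and put $\kappa=c_l/c_k$. We claim that
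$$
|\kappa|\le1-h^8. \tag{19}
$$
Otherwise, choose $\tau_l\in[0,\bar\tau]$ so that $\kappa e^{-i\tau_l}=|\kappa|e^{i\vartheta}$ with $|\vartheta|\le\eta$. Then
$$
e^{G_k(p)}=e^{\bar\tau p/2}\,\frac{e^{-\bar\tau p}+\kappa e^{-\tau_lp}}{1+\kappa e^{-\tau_lp}}=\frac{\cos((\bar\tau+\vartheta)/2)}{\cos(\vartheta/2)}+O(h^8).
$$
The last quotient is real and close to $-1$. Hence $\Im G_k(p)=\pm\pi+O(h^8)$, which contradicts (18).

By (19), $|c_k|\ne|c_l|$ for all values of the remaining delays. By continuity, the same endpoint always has the coefficient of larger modulus. We assign $e$ to that endpoint.

*The load on a channel.* Suppose that $e$ is assigned to $k$. By (19), $|\kappa e^{yp}|\le1-h^8/2$ for real $|y|\le2\pi$. The continuous logarithm in Lemma 3 is therefore
$$
G_k(p)=-\frac{\bar\tau p}{2}+\operatorname{Log}\big(1+\kappa e^{(\bar\tau-\tau_l)p}\big)-\operatorname{Log}\big(1+\kappa e^{-\tau_lp}\big).
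$$
Replacing $p$ by $i$ causes an error $O(h^{15})$. With $A(y)=\operatorname{Arg}(1+\kappa e^{iy})$, we get
$$
\pi+\Im G_k(p)=\Big[\frac\eta2+A(-\eta-\tau_l)-A(-\tau_l)\Big]+O(h^{15}).
$$
The bracket is nonnegative, because $A'(y)=\Re\frac{\kappa e^{iy}}{1+\kappa e^{iy}}<\frac12$. Its mean over a full period in $\tau_l$ is $\eta/2$. Its mean over $[0,\bar\tau]$ is consequently at most $\pi\eta/\bar\tau$.

Let $\bar g_k$ be the mean of $g_k$ over all delays other than $\tau_k$. By the last estimate and (17), there is a number $\nu=\frac{\eta}{4\pi}(1+O(h^2))$ such that
$$
\bar g_k(\zeta_0)\le\nu,\qquad \bar g_k(\zeta_j)\ge1-\nu\quad\text{for }j\in J_k.
$$

**Lemma 6.** *Let the points $\zeta_j$ be as in (13), and let $h^2/20\le\nu\le h^2$. Let $g$ be harmonic on $\Re\zeta>h^{12}$, with $0\le g\le1$. If $g(\zeta_0)\le\nu$ and $g(\zeta_j)\ge1-\nu$ for all $j\in J$, then*
$$
h^4\sum_{j\in J}w_j\le\Big(\frac{\pi\nu}{2}\Big)^2\big(1+O(h)\big).
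$$

Applying this to each $\bar g_k$ gives $h^4\lambda(\alpha)\le(\eta/8)^2(1+O(h))$, which is (16).

### C. The lower bound

Let $\alpha$ be any assignment, and suppose that
$$
8h^2\sqrt{\lambda(\alpha)}\,(1+Ch)\le\eta\le9h^2, \tag{20}
$$
where $C$ is a large absolute constant. We construct a controller that tolerates $\bar\tau=2\pi-\eta$. The diagonal entries of $T$ come from weighted Pick problems, as in [15].

*The diagonal entries.* Put
$$
\mu=\cos(\eta/4)+h^6,\qquad W(s)=\frac{2h^{12}s}{s^2+2h^{12}s+1}.
$$
Then $1-\mu^2=(\eta/4)^2(1+O(h^2))$. For each $k$ we seek a stable real-rational $\varphi_k$, of norm at most one, with
$$
\varphi_k(p_j)=\frac{\mu e^{\bar\tau p_j/2}}{W(p_j)}=\mu e^{i\bar\tau/2}+O(h^{11}),\qquad j\in J_k,
$$
and with zeros at $z$ and at the other $p_j$. By Pick's theorem [9] and symmetrization, it suffices that the Pick matrix of these data and their conjugates be positive definite.

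Normalize this matrix to have unit diagonal. The entry for nodes $s_a,s_b$ with values $y_a,y_b$ then has modulus
$$
\frac{|1-y_a\bar y_b|}{\sqrt{(1-|y_a|^2)(1-|y_b|^2)}}\cdot\frac{2\sqrt{\Re s_a\,\Re s_b}}{|s_a+\bar s_b|}.
$$
The second factor is conformally invariant, so it may be computed in the coordinate $\zeta$. Up to conjugation, there are three kinds of off-diagonal entries.

- Between $p_j$ and $p_l$, the first factor is $O(h^{-2})$ and the second is at most $2h^3\sqrt{w_jw_l}$. These entries form a matrix of norm $O(h)$.
- Between $z$ and $p_j$, the second factor is at most $2h^2\sqrt{w_j}$. The first is $(4/\eta)(1+O(h^2))$ for $j\in J_k$, and it is $1$ otherwise. These entries fill one row and column, and form a matrix of norm at most $8h^2\sqrt{\lambda(\alpha)}/\eta+O(h^2)$.
- Between a node near $i$ and a node near $-i$, each entry is $O(h^{19})$. These entries form a matrix of norm $O(nh^{19})$.

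By (20), the off-diagonal part has norm at most $(1+Ch)^{-1}+O(h)$, where the last constant does not depend on $C$. This is less than one, so $\varphi_k$ exists.

Let $q=W\varphi_k/\mu$. On the imaginary axis, $|\psi|=|q|\,|\sin(\bar\tau\omega/4)|$. If $\big||\omega|-1\big|\le h^7$, this is at most $(\cos(\eta/4)+2h^7)/\mu<1$. At all other frequencies, including those with $\bar\tau|\omega|\ge2\pi$, we have $|W|\le2h^5$.

Lemma 4 now gives $t_k\in\mathcal A_0$ such that $1+t_k(e^{-\tau_ks}-1)$ is bounded away from zero for $\tau_k\in[0,\bar\tau]$. Moreover, $t_k(p_j)=1$ for $j\in J_k$, and $t_k$ vanishes at $z$ and at the other $p_j$.

*The off-diagonal entries.* Here we use the invariance of $\chi$ under diagonal scaling, familiar from the structured singular value [6]. Define a matrix $\Gamma$ with zero diagonal by $\Gamma_{kl}=D_0\sum R_j$. The sum is over those $j$ for which $\{k,l\}$ belongs to $\mathcal M_j$ and is assigned to $k$. Put
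$$
T=e^{-\Theta}\big(\operatorname{diag}(t_k)+\varepsilon\Gamma\big)e^{\Theta},\qquad\Theta=\operatorname{diag}(\theta_k),
$$
where the $\theta_k$ are stable, proper and real-rational. The function $\chi$ does not depend on $\Theta$. We fix $\varepsilon>0$ so small that $\chi$ is bounded away from zero on $\bar{\mathbb C}_+\times[0,\bar\tau]^m$.

Clearly $T(z)=0$. At $p_j$, all off-diagonal entries vanish to second order, except the entries $T_{kl}=\varepsilon\Gamma_{kl}e^{\theta_l-\theta_k}$ for edges $\{k,l\}\in\mathcal M_j$ assigned to $k$. For such an edge, $t_k(p_j)=1$, $t_l(p_j)=0$ and $\Gamma_{kl}(p_j)\ne0$. Hence (15) reduces to
$$
T_{kl}(p_j)=1,\qquad (t_k'-t_l'-T_{kl}')(p_j)=\pm1/\rho_j,
$$
with the plus sign if $k<l$.

These conditions can be met by prescribing the value and derivative of $\theta_l-\theta_k$ at $p_j$. Since the edges of $\mathcal M_j$ are disjoint and the $p_j$ are distinct points of the upper half plane, Hermite interpolation provides suitable real-rational $\theta_k$.

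Finally, approximate the entries of $T$ by real-rational functions in $\mathcal A_0$, keeping $T(z)$, $T(p_j)$ and $T'(p_j)$ fixed. By Section II-A, this gives a proper real-rational controller that tolerates $\bar\tau$. Since $\chi(p_j,\tau)=\prod_{k:\,j\in J_k}e^{-\tau_kp_j}$, the assignment it determines is $\alpha$.

Choosing $\alpha$ optimal in (20) and comparing with (16) proves Theorem 5. ∎

### D. Proof of Theorem 2

For (a), take an instance of PARTITION. Let $m=2$, let every $\mathcal M_j$ consist of the edge $\{1,2\}$, and put $w_j=b_j/B$ and $h=c_0/B^2$. Then $\Lambda=1/2$ if a partition exists, and $\Lambda\ge1/2+1/(2B)$ otherwise.

The values of $8h^2\sqrt\Lambda$ in the two cases differ by at least $2h^2/B$. For small $c_0$, the error term in Theorem 5 is below a quarter of this. The plant and a rational threshold separating the two cases can be computed in polynomial time, which proves (a).

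For (b), we use that satisfiability is NP-complete when every clause has exactly three literals and every literal occurs exactly twice [3]. We follow the reduction to graph balancing in [7].

Take one vertex for each literal and one for each clause. Let $\mathcal M_1$ join each variable to its negation, with weight $2/5$. Join each clause to its three literals by edges of weight $1/5$. These edges form a bipartite multigraph of maximum degree three, so they split into three matchings $\mathcal M_2,\mathcal M_3,\mathcal M_4$.

If the formula is satisfiable, give each edge of $\mathcal M_1$ to its false literal. Let each clause give one edge to a true literal and keep the other two. Then $\Lambda=2/5$.

Conversely, if all loads are at most $2/5$, every clause gives an edge to a literal that holds no edge of $\mathcal M_1$. Declaring the literals without such an edge true satisfies the formula. Hence $\Lambda\ge3/5$ for an unsatisfiable formula.

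Here $n=4$ and the weights are fixed, so $h$ can be taken to be a small absolute constant. By Theorem 5, the two cases have margins below $2\pi$ that are separated by a positive absolute constant. This proves (b). ∎

## VI. On iterative design

The construction also has a consequence that does not depend on any complexity assumption.

**Corollary 7.** *For every $n$ there are a $2\times2$ plant of degree $O(n)$ and a $\bar\tau>0$ such that the complementary sensitivity functions of the controllers tolerating $\bar\tau$ form a set with at least $2^n$ connected components in $\mathcal H_\infty^{2\times2}$.*

*Proof.* Take a plant from the proof of Theorem 2(a), and let $\eta=9h^2$. Then (20) holds for all $2^n$ assignments, so each of them is realized. For $m=2$ we have $c_k=T_{kk}(p_j)$, and (19) shows that the assignment is a locally constant function of $T$. ∎

A method that deforms $T$ continuously while retaining this margin can never change its initial assignment. By (16), that assignment limits the margin it can reach.

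## VII. Conclusions and future directions

We have shown that the delay margin problem is NP-hard for a single loop with band-wise bounds on both sensitivity functions, and for two loops with independent delays. Unless P = NP, neither problem has an exact solvability test that can be evaluated in polynomial time, whether by Pick matrices or otherwise.

Theorems 1 and 2(a) use data of high precision, so they do not exclude efficient approximation at a fixed accuracy. Theorem 2(b) excludes this when the number of delays grows, but its constant is very small. Our results make no hardness claim for the scalar problem without side constraints. It would be interesting to know whether Theorem 1 remains true with a bound on $T$ alone, as in [15], and whether Theorem 2(a) remains true for minimum phase plants.

## Appendix

### A. Proof of Lemma 3

Put $a(\tau)=\sinh(\tau s/2)$ and $\beta=4\pi\sigma/(2\pi-\bar\tau\omega)$, so that $\beta<\pi/8$. For $0<\tau\le\bar\tau$ and $y=\tau\omega/2$,
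$$
|\operatorname{Arg}a(\tau)-\pi/2|\le\tanh(\tau\sigma/2)\,|\cot y|\le\frac\sigma\omega\,|y\cot y|\le\beta.
$$
Also $|\operatorname{Arg}s-\pi/2|\le\beta$. The function $r(\tau)=a(\tau)/a(\bar\tau-\tau)$ therefore has $|\operatorname{Arg}r|\le2\beta$. Its logarithmic derivative
$$
\frac{r'}{r}=\frac{s\,a(\bar\tau)}{2a(\tau)a(\bar\tau-\tau)}
$$
has argument at most $4\beta<\pi/2$ in modulus. Hence $|r|$ increases strictly from $0$ to $\infty$, and $|rV|=1$ at exactly one point $\tau^*$.

By (3), $rV\ne-1$. Put $\theta(\tau)=\Im(\tau s/2+\log F_\tau)+\operatorname{Arg}a(\bar\tau)$. Following the argument in (3) continuously from each endpoint gives
$$
\theta(\tau)=\begin{cases}\operatorname{Arg}a(\bar\tau-\tau)+\operatorname{Arg}(1+rV),&0\le\tau\le\tau^*,\\[2pt] \operatorname{Arg}a(\tau)+\Im G+\operatorname{Arg}\big(1+(rV)^{-1}\big),&\tau^*\le\tau\le\bar\tau.\end{cases}
$$
In each line the last term lies in $(-\pi/2,\pi/2)$. Equating the two expressions at $\tau^*$ yields $|\Im G|<\pi+2\beta$. ∎

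### B. Proof of Lemma 4

Since $\|\psi\|_\infty<1$, we have $t\in\mathcal A_0$. Substitution in (4) gives the stated values of $t$, and also
$$
(1-\psi)^2F_{\bar\tau}=(1+E\psi)^2,
$$
which is (5). The formula for $\Re U$ follows on multiplying $U$ by $|1-\psi|^2$.

Where $|q|\le1/5$, we have $|\psi|\le1/5$ and $|t|\le3/8$, so $|F_\tau|\ge1/4$. At $\omega=0$ we have $F_\tau=1$.

For $0<\bar\tau|\omega|<2\pi$, (3) gives $|F_\tau|=|A_0+A_1U^2|$ with $A_0,A_1\ge0$ and $A_0+A_1\ge1$. Hence
$$
|F_\tau|\ge|U|\,\Re\big(A_0/U+A_1U\big)\ge\min\big(|U|,|U|^{-1}\big)\,\Re U>0.
$$

Thus $F_\tau$ has no zeros on the imaginary axis. It tends to one at infinity, uniformly in $\tau$, and $F_0=1$. By the argument principle and continuity in $\tau$, it has no zeros in $\mathbb C_+$. Compactness gives a uniform lower bound. ∎

### C. Proof of Lemma 6

Put $a_j=h^4w_j-h^{12}=h^4w_j(1+O(h^7))$ and $A=\sum_{j\in J}a_j$. The function $g$ is the Poisson integral of a boundary function $g^*$ with values in $[0,1]$. For $j\ge1$, the kernel at $\zeta_j$ is
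$$
\mathcal P_j(y)=\frac1\pi\,\frac{a_j}{a_j^2+(y-jh)^2}.
$$
The intervals $I_j=\{|y-jh|<h/2\}$ are disjoint. Since $n^2h\le1$, the kernel $\mathcal P_0$ at $\zeta_0$ is at least $(1-O(h))/\pi$ on each of them.

Let $\ell_j=2a_j/(\pi\nu)$ and $\beta_j=\ell_j^2/a_j$. The hypotheses give
$$
\nu\Big(1+\sum_{j\in J}\beta_j\Big)\ge\int\Big(g^*\mathcal P_0+(1-g^*)\sum_{j\in J}\beta_j\mathcal P_j\Big)dy\ge\sum_{j\in J}\int_{I_j}\min(\mathcal P_0,\beta_j\mathcal P_j)\,dy.
$$
Since $\ell_j=O(h^2)$ and $a_j=O(h^2\ell_j)$,
$$
\int_{-h/2}^{h/2}\min\Big(1,\frac{\ell_j^2}{(a_j+|y|)^2}\Big)dy\ge4\ell_j-2a_j-\frac{4\ell_j^2}{h}=4\ell_j\big(1-O(h)\big).
$$
The integral over $I_j$ is therefore at least $(4\ell_j/\pi)(1-O(h))$. Summing over $J$, we obtain
$$
\nu+\frac{4A}{\pi^2\nu}\ge\frac{8A}{\pi^2\nu}\big(1-O(h)\big).
$$
Hence $A\le(\pi\nu/2)^2(1+O(h))$, as claimed. ∎
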